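\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\newcommand{\setX}{\mathcal{X}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Convergence Criterion for Computing the
Rate-Distortion-Perception Function under $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the approximate alternating minimization scheme of
Serra, Stavrou and Kountouris for the rate-distortion-perception function (RDPF)
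of a finite-alphabet source under an $f$-divergence constraint. Their main theorem
asserts that the scheme reaches a point of the RDPF if and only if the ratio
between the next output marginal and a guess of it tends to one at least linearly.
We give a short proof of sufficiency for every convex $f$ and all nonnegative
multipliers, assuming only that the ratio errors are summable. It rests on the
observation that an approximate step is an exact step once the first argument of
the divergence is rescaled. Necessity is false as stated, and we refute it with
binary examples. We then prove a corrected equivalence: if $f$ is strictly convex,
the perception multiplier is positive and the optimal marginal has full support,
the scheme reaches the optimum if and only if the ratio tends to one, at any speed.
\end{abstract}

\section{Introduction}

Shannon's rate-distortion function \cite{shannon} is rarely available in closed
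form. On finite alphabets it is computed by the Blahut-Arimoto (BA) algorithm
\cite{blahut,arimoto}, whose convergence is proved by following the
Kullback-Leibler (KL) divergence from an optimal solution to the current iterate
\cite{csiszar,ct}.

Blau and Michaeli \cite{blau} added a constraint on the divergence between the laws
of the source and of its reconstruction, which leads to the
rate-distortion-perception function (RDPF). For $f$-divergences, Serra, Stavrou and
Kountouris \cite{ssk} derived the analogue of the BA step and found it to be
implicit, because the new output marginal occurs in its own update. They therefore
replaced that occurrence with a guess. Their main result \cite[Theorem~3]{ssk}
states that the resulting scheme converges to a point of the RDPF if and only if
the ratio of the marginal to the guess tends to one at least linearly. The journal
version \cite[Theorem~4]{sskj} and the tutorial \cite[Theorem~3]{tutorial} state
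sufficiency only, with the difference in place of the ratio.

Several related iterations have been analyzed. Chen {\it et al.} \cite{chen} obtain
an $O(1/n)$ rate for another RDPF algorithm, which solves a constrained subproblem
in an inner loop. He {\it et al.} \cite{he} treat BA algorithms as Bregman proximal
methods. Such methods are known to tolerate summable errors \cite{eckstein,yang}
and, in a weaker sense, errors that are not summable \cite{zaslavski}. Niesen
{\it et al.} \cite{niesen} study alternating minimization when the problem changes
from step to step.

In this paper, we prove the sufficiency part of \cite[Theorem~3]{ssk} from a single
inequality. The update depends on the guess only through the quotient of the source
law by the guess. An error in the denominator can thus be moved to the numerator,
and the approximate step becomes an exact step for a nearby problem
(Lemma~\ref{lem:step}). Convergence follows whenever the errors are summable, for
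every convex $f$ and all nonnegative multipliers (Theorem~\ref{th:main}). These two
statements make up the whole proof.

The necessity part of \cite[Theorem~3]{ssk} cannot be proved, since it is false
(Section~\ref{sec:ex}). We show that the equivalence does hold, with the rate
deleted, if $f$ is strictly convex, the perception multiplier is positive and the
optimal marginal has full support (Theorem~\ref{th:iff}). We also recover the
journal form of the criterion (Theorem~\ref{th:abs}). Like the original, all our
criteria are conditions on the guesses; we do not claim that a particular guessing
rule satisfies them.

The KL potential that we use is the classical one of \cite{arimoto,csiszar,ct}, and
Lemma~\ref{lem:step} is a three-point inequality in the sense of \cite{ct,teboulle}.
The ways of passing from such an inequality to convergence are standard, see
\cite{eckstein,yang,zaslavski}. Regarding an inexact computation as an exact one on
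perturbed data is the principle of backward error analysis \cite{wilkinson}. To our
knowledge, the rescaling that brings this principle to bear on the present scheme
has not been used before.

\paragraph*{\bf Notation}
The source has law $p$ on a finite alphabet $\setX$, and $x,y\in\setX$ denote source
and reconstruction letters. A vector is positive if all its entries are. Transition
matrices $Q,Q_n,Q^*$ have output marginals $q,q_n,q^*$, e.g.,
$q(y)=\sum_x p(x)Q(y|x)$. We write $I(p,Q)$ for the mutual information, $D_{KL}$ for
the KL divergence, and
\[
K(Q\|Q')\triangleq\sum_{x}p(x)\,D_{KL}\big(Q(\cdot|x)\|Q'(\cdot|x)\big).
\]
Logarithms are natural, $\ip{\cdot}{\cdot}$ is the scalar product, and $\|\cdot\|$ is
the maximum norm. The symbol $\partial f(\tau)$ stands for an arbitrary subgradient
of $f$ at $\tau$.

\section{Preliminaries on the RDPF and the Iteration}

We take $p$ to be positive (see Remark~\ref{rem:zero}) and fix a distortion
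$d:\setX^2\to[0,\infty)$ and a convex $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$. For a
positive vector $a$, \emph{not necessarily normalized}, let
\[
D_f(a\|q)\triangleq\sum_y q(y)f\Big(\frac{a(y)}{q(y)}\Big),
\]
where a term with $q(y)=0$ equals $a(y)\lim_{\tau\to\infty}f(\tau)/\tau$. Each term is
the perspective of $f$, hence jointly convex. It can be written as $a(y)f(\tau)/\tau$
with $\tau=a(y)/q(y)\in(0,\infty]$. It is therefore jointly continuous with values in
$(-\infty,\infty]$, and whether it is finite does not depend on $a$.

\begin{definition}(RDPF \cite{blau})
With $P(Q)\triangleq D_f(p\|q)$ and $D(Q)\triangleq\sum_{x,y}p(x)Q(y|x)d(x,y)$, the
RDPF is
\[
R(D,P)\triangleq\min\{I(p,Q): D(Q)\le D,\ P(Q)\le P\}.
\]
\end{definition}

Given multipliers $s_1,s_2\ge0$, put $F(Q)\triangleq I(p,Q)+s_1D(Q)$ and
\begin{align*}
L(Q,a)&\triangleq F(Q)+s_2D_f(a\|q),\\
V(a)&\triangleq\min_Q L(Q,a),
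\end{align*}
where the divergence term is omitted if $s_2=0$. Note that $a$ replaces $p$ only as
the first argument of $D_f$. Since $F$ is convex and continuous, $L$ is jointly
convex and continuous with values in $(-\infty,\infty]$, and it is finite when $q$ is
positive. So the minimum is attained, and $V$ is finite and convex.

Let $\setS$ be the compact set of minimizers of the Lagrangian $L(\cdot,p)$. Each
$Q^*\in\setS$ yields a point of the RDPF:
\begin{equation}\label{eq:point}
I(p,Q^*)=R(D_s,P_s),\quad (D_s,P_s)\triangleq(D(Q^*),P(Q^*)).
\end{equation}
Indeed, a matrix meeting the same constraints with less mutual information would
have a smaller Lagrangian.

\begin{definition}(Approximate scheme \cite{ssk})\label{def:scheme}
Let $h(\tau)\triangleq f(\tau)-\tau\,\partial f(\tau)$. Given positive probability
vectors $q_0$ and $v_0,v_1,\dots$ (the guesses), set
$g_n(y)\triangleq h\big(p(y)/v_n(y)\big)$ and
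\begin{equation}\label{eq:update}
Q_{n+1}(y|x)\triangleq\frac{q_n(y)\,e^{-s_1d(x,y)-s_2g_n(y)}}{Z_n(x)},
\end{equation}
where $Z_n(x)$ normalizes the row. The next vector $q_{n+1}$ is the marginal of
$Q_{n+1}$, and the error of the guess is
\[
\delta_n\triangleq\max_y\Big|\frac{q_{n+1}(y)}{v_n(y)}-1\Big|.
\]
\end{definition}

All the iterates are positive. In \cite{ssk} the guess has the form $v_n=v[q_n]$,
but we allow any sequence. The conclusion at issue is that, for some $Q^*\in\setS$,
\begin{equation}\label{eq:conv}
\begin{gathered}
D(Q_n)\to D_s,\qquad P(Q_n)\to P_s,\\
I(p,Q_n)\to R(D_s,P_s).
\end{gathered}
\end{equation}

Besides the data processing and Pinsker inequalities, we use two facts on convex
functions. First, a finite convex function on an open convex set is Lipschitz on
each compact subset \cite[Theorem~10.4]{rock}. Second, for $\alpha,\tau>0$ and
$t\ge0$,
\begin{equation}\label{eq:tangent}
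t f(\alpha/t)\ge\alpha\,\partial f(\tau)+t\,h(\tau),
\end{equation}
with equality if $\alpha/t=\tau$. This is the subgradient inequality for $f$ at
$\tau$, multiplied by $t$, with the case $t=0$ obtained in the limit.

\section{Main Results}\label{sec:main}

We first absorb the error of the guess into the divergence, and then deduce
convergence.

\begin{lemma}(Exact step for a nearby problem)\label{lem:step}
Let
\[
p_n(y)\triangleq p(y)\,\frac{q_{n+1}(y)}{v_n(y)},
\]
so that $\|p_n-p\|\le\delta_n$. For all $n\ge1$ and all $Q$,
\[
L(Q_{n+1},p_n)+K(Q\|Q_{n+1})\le L(Q,p_n)+K(Q\|Q_n).
\]
\end{lemma}

\begin{IEEEproof}
Since $p/v_n=p_n/q_{n+1}$, inequality \eqref{eq:tangent} with $\alpha=p_n(y)$ and
$\tau=p(y)/v_n(y)$ is tight at $t=q_{n+1}(y)$. Hence
\begin{equation}\label{eq:sub}
\ip{g_n}{q-q_{n+1}}\le D_f(p_n\|q)-D_f(p_n\|q_{n+1}).
\end{equation}
Taking logarithms in \eqref{eq:update} gives, for every $Q$,
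\[
K(Q\|Q_{n+1})=F(Q)+s_2\ip{g_n}{q}+D_{KL}(q\|q_n)+c_n,
\]
where $c_n=\sum_xp(x)\log Z_n(x)$. Subtract the same identity at $Q=Q_{n+1}$, whose
left side is zero, and use \eqref{eq:sub}:
\begin{align*}
K(Q\|Q_{n+1})\le{}&L(Q,p_n)-L(Q_{n+1},p_n)\\
&+D_{KL}(q\|q_n)-D_{KL}(q_{n+1}\|q_n).
\end{align*}
By data processing, the second line is at most $K(Q\|Q_n)$.
\end{IEEEproof}

\begin{theorem}(Convergence of the approximate scheme)\label{th:main}
Let $s_1,s_2\ge0$ and assume $\sum_n\delta_n<\infty$, as is the case when
$\delta_n\to0$ at least linearly. Then $Q_n$ converges to an element of $\setS$, and
\eqref{eq:conv} holds.
\end{theorem}

\begin{IEEEproof}
Take any $Q^*\in\setS$. The functions $L(Q^*,\cdot)$ and $V$ are finite and convex on
the positive vectors, hence Lipschitz on the compact set $\{p,p_1,p_2,\dots\}$. They
agree at $p$, so $L(Q^*,p_n)\le V(p_n)+C\delta_n$ for some $C=C(Q^*)$. With
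$\gamma_n\triangleq L(Q_{n+1},p_n)-V(p_n)\ge0$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:fejer}
\gamma_n+K(Q^*\|Q_{n+1})\le K(Q^*\|Q_n)+C\delta_n.
\end{equation}
Summing over $n$ shows that $\gamma_n\to0$, that is, $L(Q_{n+1},p_n)\to V(p)$. Let
$\bar Q$ be the limit of a convergent subsequence $Q_{n_j}$. By continuity
$L(\bar Q,p)\le V(p)$, so $\bar Q\in\setS$. We may therefore take $Q^*=\bar Q$ in
\eqref{eq:fejer} and sum from $n_j$:
\[
\limsup_{n\to\infty}K(\bar Q\|Q_n)\le K(\bar Q\|Q_{n_j})+C\sum_{n\ge n_j}\delta_n.
\]
The right side vanishes as $j\to\infty$. By Pinsker's inequality $Q_n\to\bar Q$, and
\eqref{eq:conv} follows from continuity and \eqref{eq:point}.
\end{IEEEproof}

The case $\delta_n=0$ is the convergence theorem for the implicit scheme
\cite[Theorem~2]{ssk}.

\begin{corollary}
Every sequence that satisfies \eqref{eq:update} with $v_n=q_{n+1}$ for all $n$ obeys
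\eqref{eq:conv}.
\end{corollary}

\begin{remark}(On the proof of Theorem~\ref{th:main})
In \cite{ssk,sskj}, the criterion comes after a double minimization, a parametric
description of its minimizers, and a separate convergence theorem for the implicit
scheme.\footnote{We refer to the sequence of results in the body of those papers.
The arXiv text of \cite{ssk} omits their proofs, and we have not made a line-by-line
comparison with the appendices of \cite{sskj}.} Here none of these is needed, and no
optimality condition is derived. Nor do we estimate the error made by linearizing
$D_f(p\|\cdot)$ at $v_n$. That error involves the slopes $g_n$, which for the KL and
$\chi^2$ divergences blow up near the boundary of the simplex. After rescaling, all
perturbations take place near the fixed positive vector $p$, where convexity alone
gives a Lipschitz bound. Thus the proof needs no smoothness of $f$, no lower bound on
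the iterates, no uniqueness of the optimum, and no upper limit $s_{2,\max}$ on $s_2$.
\end{remark}

\begin{remark}(On the alphabets)\label{rem:zero}
Suppose that a reconstruction letter has $p(y)=0$. The scheme is then defined when
$f(0^+)$ is finite, with $g_n(y)=f(0^+)$. The letter adds the linear term
$q(y)f(0^+)$ to $D_f$, and so contributes equally to both sides of \eqref{eq:sub}. A
source letter that is not available for reconstruction adds a constant to
$D_f(p\|\cdot)$. In both cases we leave that coordinate of $p$ unperturbed, and the
two proofs above are unchanged.
\end{remark}

\section{Analysis of the Convergence Criterion}

We now ask how far the hypothesis of Theorem~\ref{th:main} can be weakened. As
before, $p$ is positive. Write $\phi_y(t)\triangleq tf(p(y)/t)$ and
$\Phi(q)\triangleq\sum_y\phi_y(q(y))=D_f(p\|q)$. By \eqref{eq:tangent}, $h(p(y)/t)$ is
a subgradient of $\phi_y$ at $t>0$. In particular, $g_n$ is a subgradient of $\Phi$ at
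$v_n$, and $h$ is nonincreasing, with a limit $h_\infty\in[-\infty,\infty)$ at
infinity. For instance, $h_\infty=-\infty$ for the KL divergence in either order and
for the $\chi^2$ divergence.

\begin{lemma}(Support of the optimum)\label{lem:support}
If $s_2>0$ and $h_\infty=-\infty$, then every $Q^*\in\setS$ has a positive marginal.
\end{lemma}

\begin{IEEEproof}
Suppose $q^*(y)=0$, and replace each row of $Q^*$ with $(1-t)Q^*(\cdot|x)+tp$, where
$0<t\le1$. The term $\phi_y$ changes by $\phi_y(tp(y))-\phi_y(0)\le tp(y)h(1/t)$. The
rest of $L(\cdot,p)$ is finite and convex in $t\in[0,1]$, so it increases by at most
$Ct$. For small $t$ the total change is negative, a contradiction.
\end{IEEEproof}

\begin{theorem}(Criterion without a rate)\label{th:iff}
\begin{enumerate}
\item[(a)] Let $s_1,s_2\ge0$. If $\delta_n\to0$, every limit point of $Q_n$ lies in
$\setS$. If, moreover, $(D_s,P_s)$ is the same for all elements of $\setS$, then
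\eqref{eq:conv} holds.
\item[(b)] Let $s_1\ge0$, $s_2>0$, and let $f$ be strictly convex. Then $\setS$ has a
single element $Q^*$. If $q^*$ is positive, which is automatic when
$h_\infty=-\infty$, then \eqref{eq:conv} holds if and only if $\delta_n\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Let $k_n\triangleq\min_{Q\in\setS}K(Q\|Q_n)$ be attained at $Q_n^*$. By
Lemma~\ref{lem:step}, $k_{n+1}\le k_n-\beta_n$, where
\[
\beta_n\triangleq L(Q_{n+1},p_n)-L(Q_n^*,p_n).
\]
Fix $\eta>0$. We claim that there is $\kappa>0$ such that, for all large $n$,
$k_{n+1}>\eta$ implies $\beta_n\ge\kappa$. Otherwise, along some subsequence,
$k_{n+1}>\eta$, $\limsup\beta_n\le0$, and both $Q_{n+1}$ and $Q_n^*$ converge. By
continuity the limit $\bar Q$ of $Q_{n+1}$ satisfies $L(\bar Q,p)\le V(p)$. Then
$\bar Q\in\setS$ and $k_{n+1}\le K(\bar Q\|Q_{n+1})\to0$, a contradiction.

Thus $k_{n+1}\le\max\{\eta,k_n-\kappa\}$ for large $n$, which forces $k_n\le\eta$
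eventually. Hence $k_n\to0$. The assertions follow from Pinsker's inequality,
continuity and \eqref{eq:point}.

(b) Since $\Phi$ is strictly convex where it is finite, all minimizers have the same
marginal. On the matrices with a given marginal, $I(p,Q)$ is a constant minus the
conditional entropy of the output, which makes it strictly convex. So
$\setS=\{Q^*\}$. In view of (a) and Lemma~\ref{lem:support}, only necessity remains.

Assume \eqref{eq:conv}. Then $L(Q_n,p)\to V(p)$, so $Q_n\to Q^*$ by compactness. From
\eqref{eq:update}, $Q_n(y|x)\ge e^{-2s_1\max d}Q_n(y|x')$ for all $x,x'$. As $q^*$ is
positive, so is $Q^*$, and $F$ is differentiable there. The first-order condition at
this interior minimum provides a subgradient $g^*$ of $\Phi$ at $q^*$ and numbers
$\lambda(x)$ with
\[
\log\frac{Q^*(y|x)}{q^*(y)}+s_1d(x,y)+s_2g^*(y)=\lambda(x),
\]
whereas \eqref{eq:update} reads
\[
\log\frac{Q_{n+1}(y|x)}{q_n(y)}+s_1d(x,y)+s_2g_n(y)=-\log Z_n(x).
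\]
Subtracting at one fixed $x$ shows that $g_n-g^*$ is a multiple of the all-ones
vector plus $o(1)$. The vector $v_n-q^*$ is bounded and sums to zero. Therefore
\begin{align*}
0&\le\Phi(v_n)-\Phi(q^*)-\ip{g^*}{v_n-q^*}\\
&\le\ip{g_n-g^*}{v_n-q^*}\to0.
\end{align*}
The middle expression is a continuous function of $v_n$ on the simplex, with values
in $[0,\infty]$, and by strict convexity it vanishes only at $q^*$. So $v_n\to q^*$.
Since also $q_{n+1}\to q^*$ and $q^*$ is positive, $\delta_n\to0$.
\end{IEEEproof}

Lastly, shifting the second argument of the divergence, instead of rescaling the
first, gives \cite[Theorem~4]{sskj}.

\begin{theorem}(Absolute errors)\label{th:abs}
For the scheme of Definition~\ref{def:scheme}, Theorems~\ref{th:main} and
\ref{th:iff}(a) remain true with $\|v_n-q_{n+1}\|$ in place of $\delta_n$.
\end{theorem}

\begin{IEEEproof}
If $s_2=0$, the guesses do not affect the iterates and may be replaced with
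$q_{n+1}$. Let $s_2>0$. If $h_\infty$ is finite, so is $\phi_y(0)$, and we extend
$\phi_y$ to $t<0$ by its tangent $\phi_y(0)+h_\infty t$. Otherwise we extend it by
$+\infty$. The function
\[
\tilde L(Q,e)\triangleq F(Q)+s_2\Phi(q+e)
\]
is jointly convex and lower semicontinuous, and $\tilde L(\cdot,0)=L(\cdot,p)$. Put
$e_n\triangleq v_n-q_{n+1}$. Since $g_n$ is a subgradient of $\Phi$ at $q_{n+1}+e_n$,
\[
\ip{g_n}{q-q_{n+1}}\le\Phi(q+e_n)-\Phi(q_{n+1}+e_n).
\]
With this in place of \eqref{eq:sub}, Lemma~\ref{lem:step} holds for
$\tilde L(\cdot,e_n)$.

Moreover, $\tilde L$ is finite and continuous near the compact set $\setS\times\{0\}$.
This is clear if $h_\infty$ is finite, and follows from Lemma~\ref{lem:support}
otherwise. In particular, $\min_Q\tilde L(Q,\cdot)$ and $\tilde L(Q^*,\cdot)$, for
$Q^*\in\setS$, are finite and convex near $0$. Both proofs now apply, for large $n$,
with $(\tilde L,e_n,0)$ in place of $(L,p_n,p)$. Their only other use of continuity
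of $L$ is the bound $L(\bar Q,p)\le V(p)$, for which lower semicontinuity is enough.
\end{IEEEproof}

\section{Counterexamples to Necessity}\label{sec:ex}

For $s_2=0$ the guesses play no role, so no condition on them can be necessary. We
close with two examples in which $s_2$, $D_s$ and $P_s$ are all positive.

Let $\setX=\{0,1\}$, $p=(\frac13,\frac23)$, $s_1=\log2$, and let $d$ be the Hamming
distortion. For $u>0$, define $W_u(y|x)\propto u^y2^{-d(x,y)}$, so that
$W_u(1|0)=\frac{u}{u+2}$ and $W_u(1|1)=\frac{2u}{2u+1}$. Its marginal $w_u$ has odds
\[
\omega(u)\triangleq\frac{w_u(1)}{w_u(0)}=u\,\frac{2u+3}{2u+2},
\]
which increase strictly with $u$. The update \eqref{eq:update} becomes
\begin{equation}\label{eq:binary}
Q_{n+1}=W_{u'},\qquad u'=\frac{q_n(1)}{q_n(0)}\,e^{-s_2(g_n(1)-g_n(0))}.
\end{equation}

\begin{example}(The ratio need not tend to one)
Consider the total variation distance, $f(\tau)=\frac12|\tau-1|$. Fix $u\ge2$, and take
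$s_2=\log\frac{2u+3}{2u+2}$ and $q_0=w_u$. Any constant guess $v$ with $v(1)>\frac23$
gives $g_n(1)-g_n(0)=1$, so by \eqref{eq:binary} $Q_n=W_u$ for all $n\ge1$. Since
$\omega(u)>2$, one such guess is $v=w_u$. It has $\delta_n=0$, so $W_u\in\setS$ by
Theorem~\ref{th:main}. Every other such guess produces the same optimal iterates,
while $\delta_n$ is a positive constant. As $s_2\to0$ when $u\to\infty$, no restriction
$s_2\le s_{2,\max}$ restores necessity.
\end{example}

\begin{example}(No linear rate in Theorem~\ref{th:iff}(b))
Take $f(\tau)=-\log\tau$ and $s_2=1$, so that $g_n(y)=1+\log(v_n(y)/p(y))$. Let
$u_n=2\,\frac{n+2}{n+1}$ and $q_0=w_{u_0}$, and define the guesses by
\[
\frac{v_n(1)}{v_n(0)}=\frac{2\,\omega(u_n)}{u_{n+1}}.
\]
By \eqref{eq:binary} and induction, $Q_n=W_{u_n}$. The marginals $q_n$ are distinct,
so $v_n$ is a function of $q_n$, as in \cite{ssk}. Both $v_n$ and $q_{n+1}$ tend to
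$w_2=(\frac3{10},\frac7{10})$. Hence $\delta_n\to0$, and \eqref{eq:conv} holds by
Theorem~\ref{th:iff}. However, the ratios $r_n=q_{n+1}/v_n$ satisfy
\[
\prod_{n=0}^{N-1}\frac{r_n(1)}{r_n(0)}
=\frac{\omega(u_N)}{\omega(u_0)}\cdot\frac{N+2}{2}\to\infty.
\]
Thus $\sum_n\delta_n=\infty$, and the convergence of $r_n$ to one is not linear.
\end{example}

\end{document}
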